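# The Trade-off between State-Space Size and Revenue in Air Cargo Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dynamic pricing of cargo space on one flight when shipment weights and volumes are revealed only at departure. The usual remedy for the curse of dimensionality is to replace the booking record by a small aggregated state. We ask how much revenue must be lost by any strategy with $M$ states, where the state is updated from its previous value and the current period's events by an arbitrary rule. We assume a fixed number of booking types, linear overbooking penalties, a third-moment condition on sizes, regular and slowly varying demand, and nondegenerate capacities. For every such instance with a long horizon of $T$ periods, and for every $M$, we determine the smallest optimality gap up to a constant factor and an additive $O(\log T)$ term. It is attained, to this accuracy, by static prices or by giving each booking type integer scores and keeping the total scores near a plan. When weight and volume both bind, every strategy with at most $\sqrt T$ states loses at least order $\sqrt T$. If both are also uncertain, the smallest gap for larger $M$ lies between $T/M$ and $T^{3/4}/\sqrt M$, to the same accuracy. Both ends occur, and we find the exponent for almost all mean sizes. The lower bound rests on a structure theorem: a finite-state rule that tracks the load accurately can be replaced by integer scores of comparable size.

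## 1. Introduction

An airline selling cargo space in the spot market must price each booking before it knows the shipment's weight and volume. Any excess over capacity is discovered at departure and incurs a penalty. The expected penalty depends on how many bookings of each type have been accepted. The exact Markov decision process (MDP) therefore has one state variable per type, and it cannot be solved at realistic sizes.

Du, He and Lin (2024) formulated this pricing problem and proposed two ways to shrink its state space. Their quantity-based methods retain the number of accepted bookings. Their weight-volume-based methods retain the expected weight and volume. In their experiments, the first family is cheaper and the second copes better with heterogeneous bookings. For an arbitrarily fine grid, they bound the gap of the primal weight-volume-based method by a multiple of the standard deviation of the load. This bound is of order $\sqrt T$ over $T$ periods.

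Their work raises a question that no comparison of heuristics can settle. Given a budget of $M$ states, what should the state record, and how much revenue is unavoidably lost? The candidates include counts, grids, randomized rounding, modular counters, and nonlinear encodings that change over time. We answer the question over all such schemes, under Assumptions 1–3 below. Our contributions are as follows.

- **An explicit method.** We introduce integer-score (IS) pricing. Each booking type receives a vector of integer scores, and prices confine the accumulated scores to a narrow region around a plan.

- **A matching lower bound for each instance.** No $M$-state strategy improves on the better of static and IS pricing by more than a constant factor and an additive $O(\log T)$ term (Theorem 1). The smallest gap is given by a formula that balances the cost of confinement against the cost of the load that the scores miss.

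- **The effect of heterogeneity.** Suppose that weight and volume both bind and both are uncertain. Up to $\sqrt T$ states give at most a constant-factor improvement over static prices. Beyond that threshold, and down to the logarithmic term, the gap is $\sqrt T(\sqrt T/M)^\beta$. The exponent is $\beta=1$ for fixed rational mean sizes and $\beta=1/2$ in the worst case. For almost all mean sizes with $m>2$ types, it is $m/(2m-2)$, up to a factor $T^{o(1)}$ in the gap.

- **The cost of counting bookings.** In the same setting, every strategy based on the booking count loses at least order $\sqrt T$. IS pricing loses $O(T^{1/4})$ with the same number of states.

These bounds concern the number of states that a strategy distinguishes. They are not lower bounds on running time, and their constants depend on the number of booking types.

Section 2 reviews related work, and Section 3 states the model. Section 4 presents IS pricing and the main theorem. Section 5 evaluates the resulting formula, and Section 6 concludes. All proofs are in the Appendix.

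## 2. Literature Review

Amaruchkul, Cooper and Gupta (2007) modeled single-leg cargo booking as an MDP with sizes revealed at departure. Huang and Chang (2010) and Hoffmann (2013) developed further heuristics, and Barz and Gartner (2016) treated networks. Du, He and Lin (2024) introduced the pricing model used here. These papers evaluate particular approximations. The general theory of aggregation likewise bounds the loss of a given scheme (Whitt 1978, Van Roy 2006). We optimize over all schemes of a given size.

In large-market pricing, static prices lose $O(\sqrt T)$ (Gallego and van Ryzin 1994, 1997). Feedback reduces this to $O(\log T)$ against the fluid bound (Jasin 2014; Ao, Jiang and Simchi-Levi 2026). Under nondegeneracy, it reduces the loss to $O(1)$ against the optimal policy (Wang and Wang 2022). Freund and Zhao (2023) obtained bounded loss for capacity control with no-shows. These results do not limit the number of states. The inverse-square cost of confining a random walk, which drives our upper bound, is familiar from pricing in queues (Kim and Randhawa 2018, Qu and Varma 2026).

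The closest lower bounds that we know concern inference with limited memory; see Berg, Ordentlich and Shayevitz (2023) for a survey. Braverman, Garg and Woodruff (2020) showed that approximating a sum of $n$ random bits takes $\Omega(\log n)$ bits of memory. Braverman, Garg and Zamir (2021) and Braverman et al. (2024) extended this work, and Wang (2024) treated deterministic counting on worst-case inputs. From Braverman, Garg and Woodruff we take the idea of measuring progress by the variance that the state explains. Our problem requires the number of states up to a constant factor, for each set of real weights, and with inputs that the strategy itself controls.

Two further ideas come from other fields. We use a weak-type estimate for singular integrals to exclude concentration, as De Philippis and Rindler (2016) did for measures satisfying differential constraints. Our conclusion that accurate tracking forces arithmetic structure is in the spirit of inverse Littlewood–Offord theory (Tao and Vu 2009).

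## 3. Problem Statement

### 3.1. Preliminaries

There are $m$ booking types, $D$ capacity dimensions, and periods $t=0,\dots,T-1$. For weight and volume, $D=2$. At most one request arrives in each period, independently across periods. A type $i$ request arrives with probability $m_t^i$ and accepts the unit price $r$ with probability $1-F_t^i(r)$. Write $b_t^i(r)=m_t^i(1-F_t^i(r))$. A sale earns $rQ_i$ in expectation, where $Q_i$ is the expected chargeable weight.

A type $i$ booking has size $W_{ji}$ in dimension $j$, with mean $\mu_{ji}$ and variance $\sigma_{ji}^2$. Size vectors are independent across bookings and of the booking process. They are revealed at departure. If the total size in dimension $j$ is $\mathcal W_j$, the airline pays $\sum_jh_j(\mathcal W_j-C_j)^+$. This is the model of Du, He and Lin (2024) with the linear penalties of their Theorem 2.

Let $J^\pi$ be the expected revenue of strategy $\pi$, net of penalties. Its *gap* is $V^*-J^\pi$, where $V^*=\sup_\pi J^\pi$. Write $\mu_j=(\mu_{j1},\dots,\mu_{jm})$. Let $\lambda$ minimize the fluid dual
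$$
L(\lambda)=\sum_j\lambda_jC_j+\sum_{t,i}\sup_r\, b_t^i(r)\Big(rQ_i-\sum_j\lambda_j\mu_{ji}\Big)
$$
over $0\le\lambda_j\le h_j$. Fix a constant $a\in(0,1)$.

**Assumption 1 (sizes).** For all $i$ and $j$, we have $a\le h_j\le1/a$, $|\mu_{ji}|\le1/a$, and $E|W_{ji}-\mu_{ji}|^3\le\sigma_{ji}^2/a$.

**Assumption 2 (demand).** The $(t,i)$ supremum in $L(\lambda)$ is attained at a price with sale probability $\bar p_t^i$. Let $\Delta_t^i(r)$ be the shortfall of price $r$ from that supremum.

1. We have $\bar p_t^i\ge a$, $\sum_i\bar p_t^i\le1-a$, and $|\bar p_{t+1}-\bar p_t|\le1/(aT)$.
2. Every price satisfies $\Delta_t^i(r)\ge a(b_t^i(r)-\bar p_t^i)^2$. Every number within $a/2$ of $\bar p_t^i$ equals $b_t^i(r)$ for some price with $\Delta_t^i(r)\le(b_t^i(r)-\bar p_t^i)^2/a$.

**Assumption 3 (capacities).** Let $\bar x=\sum_t\bar p_t$. For some $d\ge1$, dimensions $j\le d$ *bind*, meaning that $a\le\lambda_j\le h_j-a$. The other dimensions satisfy $|\mu_j\cdot\bar x-C_j|\ge aT$. The $d\times m$ matrix $\mu$ with rows $\mu_1,\dots,\mu_d$ has rank $d$ and smallest singular value at least $a$.

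Assumption 1 allows bounded, normal and deterministic sizes. Assumption 2 allows Weibull reservation prices with a fixed shape of at least one. It suffices that mean sizes are nonnegative and that arrival probabilities and scales are positive Lipschitz functions of $t/T$.

The notation $\lesssim$, $\gtrsim$ and $\asymp$ hides constants that depend only on $(a,m,D)$, unless stated otherwise. Throughout, $T$ exceeds a threshold depending only on these parameters. The instance may vary with $T$.

### 3.2. Model Formulation

An *$M$-state strategy* maintains a state $Z_t\in\{1,\dots,M\}$, with $Z_0$ fixed. In period $t$, it chooses a price for each type from $t$ and $Z_t$. It then computes $Z_{t+1}$ from $t$, $Z_t$ and anything observed in that period. Both steps may use fresh randomness and unlimited computation. Define
$$
G(M)=\inf\{V^*-J^\pi:\ \pi\text{ is an }M\text{-state strategy}\}.
$$

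Any aggregated MDP that advances by its own transition rule gives such a strategy. Static prices, which depend only on time and type, have $M=1$. Quantity-based methods have $M\le T+1$. A weight-volume grid with $M$ points qualifies if the state is rounded to the grid after each sale. The weight-volume-based methods of Du, He and Lin instead retain the exact expected load and interpolate, so their grid size is not their $M$.

We first express lost revenue as a tracking cost. For $j\le d$, put
$$
s_j=\Big(\sum_i\bar x_i\sigma_{ji}^2\Big)^{1/2},\qquad g_j(y)=\min\{|y|,\ y^2/s_j\},
$$
with $g_j(y)=|y|$ if $s_j=0$. The function $g_j$ measures the cost of missing the target load by $y$. Size uncertainty makes small misses cheap.

Let $z_j$ be the standard normal quantile of $\lambda_j/h_j$. Let $w\in\mathbb R^m$ be the shortest vector with $\mu_j\cdot w=s_jz_j$ for all $j\le d$. Then $|w|\lesssim\sqrt T$. The *plan* is $p_t=\bar p_t+w/T$.

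Let $\xi_t=\mathbf e_i$ if type $i$ is sold in period $t$, and let $\xi_t=0$ if there is no sale. Define
$$
X_t=\sum_{t'<t}\xi_{t'},\qquad Y_t=X_t-\sum_{t'<t}p_{t'},\qquad u_t=E[\xi_t\mid\text{past}]-p_t.
$$
The *tracking cost* of a strategy is
$$
\mathcal C(\pi)=E\Big[\sum_t|u_t|^2+\sum_{j\le d}g_j(\mu_j\cdot Y_T)\Big].
$$
Call a strategy *regular* if $|u_t|\le a/4$ always and it implements $p_t+u_t$ with the prices supplied by Assumption 2.

**Lemma 1.** *There is a number $U\ge V^*$ such that $\mathcal C(\pi)\lesssim U-J^\pi$ for every strategy, and $U-J^\pi\lesssim1+\mathcal C(\pi)$ for every regular strategy.*

## 4. Score-based Approximation Method

Section 4.1 constructs IS pricing. Section 4.2 compares it with all strategies of the same size.

### 4.1. Integer-Score Pricing

A *score matrix* is an integer $k\times m$ matrix $A$ of rank $k\ge1$. Its $i$th column lists the scores of type $i$. Let $P$ be the orthogonal projection onto its row space, and put
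$$
H(A)=\sqrt{\det(AA^\top)}\ge1,\qquad \varepsilon_j(A)=|(I-P)\mu_j|.
$$
The height $H(A)$ measures how finely the scores divide the load. The residual $\varepsilon_j(A)$ measures the part of dimension $j$ that they miss.

The booking count corresponds to $A=(1,\dots,1)$, and the exact MDP to $A=I$. The three-type example of Du, He and Lin has weights $(100,75,150)$ and volumes $(60,50,75)$. The score rows $(4,3,6)$ and $(0,1,-3)$ give it zero residuals and height $\sqrt{385}$.

Choose a radius $\ell\ge T^{1/4}$, and define
$$
\ell_t^2=\min\{\ell^2,\ T-t+K_0\},\qquad \gamma_t=1-|PY_t|^2/\ell_t^2 .
$$
IS pricing stores $AX_t$, which together with $t$ determines $PY_t$. As long as $\gamma_t\ge\ell_t^{-1/2}$, it sets prices so that
$$
u_t=-\frac{\kappa\,PY_t}{\ell_t^2\gamma_t}. \tag{1}
$$
If that condition ever fails, it enters one absorbing state and uses $u_t=0$ thereafter. The constants $\kappa$ and $K_0$ are fixed in the proof. The correction (1) grows near the boundary, like the drift of a random walk conditioned to stay in a ball.

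**Proposition 1.** *IS pricing is regular, uses $\lesssim H(A)\ell^k$ states, and satisfies*
$$
\mathcal C(\pi)\lesssim \frac T{\ell^2}+\sum_{j\le d}g_j\big(\sqrt T\,\varepsilon_j(A)\big)+\log T .
$$

Static pricing with $u_t=0$ has tracking cost $\lesssim\sqrt T$. Optimizing over these choices under a budget of $M$ states leads to
$$
\rho(M)=\min\Bigg\{\sqrt T,\ \ \inf_A\Big[T\Big(\frac{H(A)}M\Big)^{2/k}+\sum_{j\le d}g_j\big(\sqrt T\,\varepsilon_j(A)\big)\Big]\Bigg\}. \tag{2}
$$
The infimum is over score matrices of all ranks $k$.

### 4.2. Optimality among All Aggregation Methods

Our main result is that (2) describes the best possible use of $M$ states.

**Theorem 1.** *Under Assumptions 1–3, for every $M\ge1$,*
$$
G(M)+\log T\ \asymp\ \rho(M)+\log T .
$$
*The upper bound is attained by static pricing or by IS pricing.*

The difficulty in the lower bound is that the states of an arbitrary strategy have no arithmetic meaning. We recover a score matrix from the strategy in three steps.

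A *counter* of length $n$ is a process $(Z_t,\xi_t)$ with finitely many states and $\xi_t\in\{0,\mathbf e_1,\dots,\mathbf e_m\}$. The law of $(\xi_t,Z_{t+1})$ given the past must depend only on $(t,Z_t)$. Every $M$-state strategy defines a counter. For a real matrix $B$ with $m$ columns and an interval $I=[t,t+n']$, put
$$
\operatorname{err}(I)=\inf_\phi E\min\Big\{\frac{|B(X_{t+n'}-X_t)-\phi(Z_t,Z_{t+n'})|^2}{n'},\,1\Big\}.
$$
Let $\operatorname{err}(I\mid z)$ be the same quantity conditional on $Z_t=z$. Its average over $Z_t$ is $\operatorname{err}(I)$.

The first step shows that accuracy over the horizon implies accuracy over most shorter intervals.

**Lemma 2.** *For a counter of length $n$ and any nonoverlapping intervals of length $n'$ in $[0,n]$,*
$$
\sum_I\operatorname{err}(I)\le192\,(n/n')\operatorname{err}([0,n]).
$$
*Consequently, $\sum_{t=0}^{n-n'}\operatorname{err}([t,t+n'])\le192\,n\operatorname{err}([0,n])$.*

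The second step shows that the estimates of an accurate counter cannot stay in a small set. Call a counter *open-loop* if the following conditions hold:

- The state $Z_0$ is fixed, and each $\xi_t$ is independent of the past.
- Each of the $m+1$ values of $\xi_t$ has probability at least $a/2$.
- The means $p_t=E\xi_t$ satisfy $|p_t-p_{t'}|\le\theta$ for all $t,t'$, where $\theta$ is the constant in the next lemma.

**Lemma 3.** *There are $\theta,c_0\in(0,1/2)$, depending only on $a$ and $m$, with the following property. Take an open-loop counter of length $n$ and an orthogonal projection $P$ of rank $k\ge1$, whose range we identify with $\mathbb R^k$. Put*
$$
S_t=P\sum_{t'<t}(\xi_{t'}-p_{t'}),\qquad \hat S_t=E[S_t\mid Z_t].
$$
*Suppose that $E|S_n-\hat S_n|^2\le\theta n$ and $1/\theta\le\delta\le\sqrt n$. Then the pairs $(t,y)$ with $t\le3n/4$ and*
$$
\Pr(|\hat S_t-y|\le\delta)\ge c_0(\delta/\sqrt n)^k \tag{3}
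$$
*have measure at least $c_0n^{1+k/2}$, using counting measure in $t$ and Lebesgue measure in $y$.*

The third step applies Lemma 3 at up to $m$ time scales. For a subspace $\mathcal E$ spanned by integer vectors, let $H(\mathcal E)$ be the covolume of $\mathcal E\cap\mathbb Z^m$ in $\mathcal E$, with $H(\{0\})=1$.

**Theorem 2.** *There is $\eta>0$, depending only on $a$ and $m$, such that the following holds for every real matrix $B$. Suppose that an open-loop counter of length $n$ has at most $M$ states and $\operatorname{err}([0,n])\le\eta$. Then there is a subspace $\mathcal E$, spanned by integer vectors, such that*
$$
|Bv|\lesssim|v|\quad\text{for all }v\in\mathcal E,\qquad M\gtrsim H(\mathcal E)\,n^{(m-\dim\mathcal E)/2}.
$$

The subspace $\mathcal E$ consists of exchanges of bookings that the counter can afford to overlook. An integer basis of its orthogonal complement supplies the scores.

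## 5. Insights into Heterogeneity and Uncertainty

We begin with two limits that hold at any level of size uncertainty.

**Corollary 1.** *Under Assumptions 1–3, the following hold.*

1. *If $M\le T^{d/4}$, then $G(M)\asymp\sqrt T$.*
2. *Every strategy whose state is the number of accepted bookings satisfies*
$$
V^*-J^\pi+\log T\gtrsim\sum_{j\le d}g_j\Big(\sqrt T\max_{i,i'}|\mu_{ji}-\mu_{ji'}|\Big).
$$

The second bound covers both quantity-based methods of Du, He and Lin, and every other way of pricing from the count. It is of order $\sqrt T$ when two types differ by a fixed amount in a binding dimension. Assumption 3 forces such a difference whenever $d\ge2$.

We next evaluate (2) above the threshold $T^{d/4}$.

**Corollary 2.** *In addition to Assumptions 1–3, suppose that $\max_i\sigma_{ji}\ge a$ for each $j\le d$. Let $M\ge T^{d/4}$ and $x=T^{1/4}M^{-1/d}$. Then the following hold.*

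1. *For every instance, $\sqrt T\,x^2\lesssim\rho(M)\lesssim\sqrt T\,x$.*
2. *For a fixed rational matrix $\mu$, we have $\rho(M)\asymp\sqrt T\,x^2$, with constants that also depend on $\mu$.*
3. *If $m=2d$ and $\mu=[\mu_0,\ (1+\sqrt x)\mu_0]$ for a square matrix $\mu_0$, then $\rho(M)\asymp\sqrt T\,x$.*
4. *If $m>d$, then for Lebesgue-almost every fixed $\mu$, as $T\to\infty$ and uniformly in $M$,*
$$
\rho(M)+1=T^{o(1)}\big(\sqrt T\,x^{2m/(2m-d)}+1\big).
$$

Table 1 gives the case of weight and volume.

**Table 1.** Smallest gap for $d=2$ and $M\ge\sqrt T$ under the assumptions of Corollary 2, up to constant factors and an additive $O(\log T)$ term.

| Mean sizes | Smallest gap |
|---|---|
| Fixed and rational | $T/M$ |
| Almost every fixed $\mu$, $m>2$ | $\sqrt T\,(\sqrt T/M)^{m/(2m-2)}$, up to factors and additive terms $T^{o(1)}$ |
| Worst case, attained with four types | $T^{3/4}/\sqrt M$ |

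Heterogeneity thus matters through how well small integers reproduce the mean sizes. Widely different sizes in simple ratios are the easiest case. The hardest case already arises when each type has a slightly larger twin. Confusing the twins is then costly, while separating them takes many states.

Uncertainty has the opposite effect. Each $g_j$ is nonincreasing in $s_j$, so greater size uncertainty can only lower $\rho(M)$. This is consistent with the robustness of quantity-based pricing to uncertainty that Du, He and Lin observed in their three-type example.

## 6. Conclusions

Under Assumptions 1–3, we determined the revenue loss of the best $M$-state cargo pricing strategy, up to a constant factor and an additive logarithmic term. To that accuracy, designing an aggregated state reduces to choosing an integer matrix in (2). Randomized and nonlinear encodings offer no further gain.

Three questions remain open. The first is the trade-off for gaps below $\log T$. The second is the dependence of the constants on the number of types, which matters at practical flight sizes. The third is the leading constant of the gap when $M$ is below $T^{d/4}$.

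## Appendix A. Proofs

### A.1. Proof of Lemma 1

View the $(t,i)$ term of $L$ as a function of the cost $c=\sum_j\lambda_j\mu_{ji}$. By Assumption 2, changing $c$ by $y$ changes this term by $-\bar p_t^iy$ plus a quantity in $[0,y^2/(4a)]$. Hence $\partial_jL(\lambda)=C_j-\mu_j\cdot\bar x$. Optimality of $\lambda$ gives $\mu_j\cdot\bar x=C_j$ for $j\le d$. For $j>d$, it gives $\lambda_j=0$ if $\mu_j\cdot\bar x<C_j$, and $\lambda_j=h_j$ otherwise.

Put $\psi_j(y)=h_jy^+-\lambda_jy$ and $\Theta_j=E[\psi_j(\mathcal W_j-C_j)\mid X_T]$. Let $r_t^i$ be the posted prices. Adding and subtracting $\sum_j\lambda_j(\mathcal W_j-C_j)$ gives
$$
L(\lambda)-J^\pi=E\sum_{t,i}\Delta_t^i(r_t^i)+\sum_jE\Theta_j. \tag{4}
$$
Let $\Omega=E\sum_t|u_t|^2$. Since $Y_t-\sum_{t'<t}u_{t'}$ is a martingale,
$$
E|Y_T|^2\le2T(1+\Omega). \tag{5}
$$

*Prices.* By Assumption 2 and Jensen's inequality, the first term on the right of (4) is at least
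$$
aE\sum_t|u_t+w/T|^2\ge a\Omega/2-O(1).
$$
For a regular strategy, that term is $\lesssim1+\Omega$.

*Dimensions $j>d$.* The inequality $(|y|-aT)^+\le y^2/(4aT)$ yields
$$
0\le E\Theta_j\lesssim E(\mathcal W_j-\mu_j\cdot\bar x)^2/T\lesssim1+\Omega.
$$

*Dimensions $j\le d$.* If $s_j=0$, then $\Theta_j=\psi_j(\mu_j\cdot Y_T)\asymp g_j(\mu_j\cdot Y_T)$. Suppose that $s_j>0$.

We use the Wasserstein central limit theorem (Chen, Goldstein and Shao 2011). For independent centered variables $N_l$ and a 1-Lipschitz function, replacing $\sum_lN_l$ by a normal variable of the same variance changes the expectation by at most an absolute constant times $\sum_lE|N_l|^3/\sum_lEN_l^2$. By Assumption 1, this error is $O(1)$ conditional on $X_T$. There is no error if the conditional variance is zero.

Given $X_T$, the mean of $\mathcal W_j-C_j$ is $\mu_j\cdot Y_T+s_jz_j$. Its standard deviation differs from $s_j$ by at most
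$$
\frac{\big|\sum_i(Y_T+w)_i\sigma_{ji}^2\big|}{s_j}\lesssim1+\frac{|Y_T|}{\sqrt T},
$$
because $s_j\ge\sqrt{aT}\max_i\sigma_{ji}$ and $\sigma_{ji}\le1/a$. Let $N$ be standard normal and $\Gamma_j(y)=E\psi_j(y+s_jz_j+s_jN)$. We have shown that
$$
\Theta_j=\Gamma_j(\mu_j\cdot Y_T)+O(1+|Y_T|/\sqrt T).
$$
The derivative $\Gamma_j'(y)=h_j\Pr(N\le z_j+y/s_j)-\lambda_j$ has the sign of $y$. Since $z_j$ is bounded, its magnitude is $\asymp\min\{1,|y|/s_j\}$. Therefore $\Gamma_j(y)-\Gamma_j(0)\asymp g_j(y)$.

Let $U_0=L(\lambda)-\sum_{j\le d}\Gamma_j(0)$, with $\Gamma_j(0)=0$ if $s_j=0$. Equations (4) and (5) give, for some constant $c>0$,
$$
U_0-J^\pi\ge c\,\mathcal C(\pi)-O(1+\sqrt\Omega)\ge\tfrac c2\,\mathcal C(\pi)-O(1).
$$
For regular strategies, they also give $U_0-J^\pi\lesssim1+\mathcal C(\pi)$. Take $U$ to be $U_0$ plus a sufficiently large constant. ∎

### A.2. Proof of Proposition 1

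*Number of states.* The matrix $A$ maps its row space bijectively onto $\mathbb R^k$ and multiplies volumes by $H(A)$. It maps $P\mathbb Z^m$ into $\mathbb Z^k$. Thus $P\mathbb Z^m$ is a lattice of covolume at least $1/H(A)$.

Rounding coordinates shows that every point of the row space is within $\sqrt m$ of this lattice. Its Voronoi cells therefore have radius at most $\sqrt m$, and a ball of radius $\ell$ contains $\lesssim H(A)\ell^k$ lattice points. Before absorption, $PX_t$ lies in such a ball with a deterministic center. The states can be relabeled in each period, so the count follows.

*Drift.* Before absorption, $|PY_t|\le\ell_t$ and $|Y_{t+1}-Y_t|\le2$. Also $0\le\ell_t^2-\ell_{t+1}^2\le1$, and $\ell_t^2\ge K_0$ for large $T$. Hence, with an absolute implied constant,
$$
\gamma_{t+1}-\gamma_t=-2\ell_t^{-2}\,PY_t\cdot(Y_{t+1}-Y_t)+O(\ell_t^{-2}).
$$
This increment is $O(1/\ell_t)$. If $K_0$ is large, its magnitude is at most $\gamma_t/2$. By (1), its conditional mean is
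$$
\frac{2\kappa(1-\gamma_t)}{\ell_t^2\gamma_t}+O(\ell_t^{-2}).
$$
Taylor's theorem now gives an absolute constant $K_1$ such that
$$
E[\gamma_{t+1}^{-4}\mid\text{past}]-\gamma_t^{-4}\le\ell_t^{-2}\gamma_t^{-6}\big(K_1-8\kappa(1-\gamma_t)\big).
$$
Set $\kappa=(K_1+1)/4$. Then take $K_0$ large enough that $|u_t|\le\kappa\ell_t^{-1/2}\le a/4$, so the strategy is regular.

Considering $\gamma_t\le1/2$ and $\gamma_t>1/2$ separately bounds the last right-hand side by $\ell_t^{-2}\big(64(K_1+1)-\gamma_t^{-6}\big)$. Moreover, $|u_t|^2\le\kappa^2\ell_t^{-2}\gamma_t^{-6}$. Let $\tau$ be the earlier of absorption and $T$. Summing up to $\tau$ gives
$$
E\gamma_\tau^{-4}+\kappa^{-2}E\sum_t|u_t|^2\lesssim1+\sum_t\ell_t^{-2}\lesssim T/\ell^2+\log T. \tag{6}
$$

*Terminal cost.* We have $\gamma_\tau>0$. If $\tau=T$, then $|PY_T|\le\sqrt{K_0}$. If $\tau<T$, then $\gamma_\tau^{-4}>\ell_\tau^2\ge\sqrt{T-\tau}$, and the remaining increments of $Y$ are centered. In that case,
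$$
E\big[|PY_T|\ \big|\ \text{past at }\tau\big]\le\ell_\tau+\sqrt{T-\tau}\le2\gamma_\tau^{-4}.
$$
Thus (6) also gives $E|PY_T|\lesssim T/\ell^2+\log T$.

Because $(I-P)u_t=0$, the process $\mu_j\cdot(I-P)Y_t$ is a martingale with terminal variance at most $T\varepsilon_j(A)^2$. The function $g_j$ is 2-Lipschitz, and it is a nondecreasing concave function of $y^2$. Hence
$$
Eg_j(\mu_j\cdot Y_T)\le g_j\big(\sqrt T\,\varepsilon_j(A)\big)+2|\mu_j|\,E|PY_T|.
$$
Combining this with (6) proves the proposition. ∎

### A.3. Proof of Lemma 2

The argument is a symmetrization of the kind used for the Kolmogorov–Rogozin inequality. Complete the given intervals to a partition of $[0,n]$. Let $\mathcal G$ be generated by the states at all endpoints. Given $\mathcal G$, the increments of $X$ over the parts are independent, and the law of each depends only on its two endpoint states.

For each part $I$, take a conditionally independent copy of its increment. Let $D_I$ be $B/\sqrt n$ applied to the difference of the two. These vectors are conditionally independent and symmetric. Comparing each total increment with $\phi(Z_0,Z_n)$ gives
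$$
E\min\Big\{\Big|\sum_ID_I\Big|^2,1\Big\}\le4\operatorname{err}([0,n]). \tag{7}
$$

For fixed vectors $v_I$ and independent fair signs, $E|\sum\pm v_I|^4\le3(\sum|v_I|^2)^2$. By the Paley–Zygmund inequality, $|\sum\pm v_I|^2\ge\frac12\sum|v_I|^2$ with probability at least $1/12$. Put $\alpha_I=E[\min\{|D_I|^2,1\}\mid\mathcal G]$. Then
$$
\begin{aligned}
E\Big[\min\Big\{\Big|\sum_ID_I\Big|^2,1\Big\}\,\Big|\,\mathcal G\Big]
&\ge\tfrac1{24}E\Big[\min\Big\{\sum_I|D_I|^2,1\Big\}\,\Big|\,\mathcal G\Big]\\
&\ge\tfrac1{24}\Big(1-\prod_I(1-\alpha_I)\Big)\ge\tfrac1{48}\min\Big\{\sum_I\alpha_I,1\Big\}.
\end{aligned} \tag{8}
$$

On a given interval $I$, the best estimate from the endpoint states does at least as well as the independent copy. So $\operatorname{err}(I)\le E\min\{(n/n')\alpha_I,1\}$. There are at most $n/n'$ given intervals, so their errors sum to at most $(n/n')E\min\{\sum_I\alpha_I,1\}$. Equations (7) and (8) prove the first assertion. The second follows by grouping the starting times modulo $n'$. ∎

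### A.4. Proof of Lemma 3

We use the weak-type $(1,1)$ estimate for parabolic singular integrals (Jones 1964, Fabes and Rivière 1966), in the following form. Let $\Sigma$ be a positive definite $k\times k$ matrix. Let $\mathbf F\in L^1\cap L^2$ be a matrix field on $[0,n]\times\mathbb R^k$, and write $\nabla^2{:}\mathbf F=\sum_{i,j}\partial_i\partial_j\mathbf F_{ij}$. The Duhamel solution of
$$
\partial_\tau v-\tfrac12\nabla^2{:}(\Sigma v)=\nabla^2{:}\mathbf F,\qquad v(0,\cdot)=0,
$$
satisfies
$$
\big|\{(\tau,y):|v(\tau,y)|>\alpha\}\big|\le K\|\mathbf F\|_1/\alpha\quad\text{for all }\alpha>0. \tag{9}
$$
The constant $K$ depends only on $k$ and on upper and lower bounds for the eigenvalues of $\Sigma$.

*Step 1: the forgotten increments.* Put $\zeta_t=P(\xi_t-p_t)$, and let $\Sigma_t$ be its covariance on $\mathbb R^k$. The eigenvalues of $\Sigma_t$ lie in $[a^2/4,1]$, and $|\Sigma_t-\Sigma_0|\lesssim\theta$. Define
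$$
f_t=\hat S_t+\zeta_t-\hat S_{t+1}=(S_{t+1}-\hat S_{t+1})-(S_t-\hat S_t).
$$
Given $Z_t$, the future is independent of the past. So $S_t-\hat S_t$ has mean zero conditional on $Z_t$ and everything that happens from period $t$ onward. Since $f_t$ is a function of $(Z_t,\xi_t,Z_{t+1})$, the $f_t$ are mutually orthogonal, and
$$
E[f_t\mid Z_{t+1}]=0,\qquad\sum_tE|f_t|^2=E|S_n-\hat S_n|^2\le\theta n. \tag{10}
$$

*Step 2: a perturbed heat equation.* Fix a smooth probability density supported in the unit ball, and let $\chi$ be its rescaling to radius $\delta$. Then $\|\chi\|_\infty\lesssim\delta^{-k}$ and $\|\chi(\cdot-v)-\chi\|_1\lesssim|v|/\delta$. Put
$$
q_t(y)=E\chi(y-\hat S_t),\qquad\tilde q_t(y)=E\chi(y-\hat S_t-\zeta_t).
$$

Expand $\tilde q_t$ around $\hat S_t$ by Taylor's formula with integral remainder. The first-order term vanishes because $\zeta_t$ is centered and independent of $Z_t$. Thus
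$$
\tilde q_t-q_t=\nabla^2{:}\big(\tfrac12\Sigma_tq_t+\mathbf F_t'\big),
$$
where
$$
\mathbf F_t'=E\int_0^1(1-s)\,\zeta_t\zeta_t^\top\big[\chi(\cdot-\hat S_t-s\zeta_t)-\chi(\cdot-\hat S_t)\big]ds,\qquad\|\mathbf F_t'\|_1\lesssim1/\delta.
$$
Next expand the same function around $\hat S_{t+1}$. The first-order term vanishes by (10). Thus $\tilde q_t-q_{t+1}=\nabla^2{:}\mathbf F_t''$, where
$$
\mathbf F_t''=E\int_0^1(1-s)\,f_tf_t^\top\chi(\cdot-\hat S_{t+1}-sf_t)\,ds,\qquad\|\mathbf F_t''\|_1\lesssim E|f_t|^2.
$$

Let $q(\tau,\cdot)$ interpolate the functions $q_t$ linearly in time. Subtracting the two expansions gives
$$
\partial_\tau q-\tfrac12\nabla^2{:}(\Sigma_0q)=\nabla^2{:}\mathbf F,
$$
where, for $t<\tau<t+1$,
$$
\mathbf F=\mathbf F_t'-\mathbf F_t''+\tfrac12(\Sigma_t-\Sigma_0)q_t+\tfrac12\Sigma_0(q_t-q).
$$
This field is bounded and compactly supported. We also have
$$
\|q_{t+1}-q_t\|_1\lesssim E|\zeta_t-f_t|/\delta\lesssim(1+E|f_t|^2)/\delta.
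$$
Together with (10) and $1/\delta\le\theta$, this gives $\|\mathbf F\|_1\lesssim\theta n$.

*Step 3: comparison with the heat flow.* By Duhamel's formula, $q=q^0+v$. Here $v$ satisfies (9), and $q^0(\tau,\cdot)$ is the convolution of $\chi$ with the normal density of covariance $\tau\Sigma_0$. Since $\delta\le\sqrt n$, there is $c_1>0$, independent of $\theta$, such that $q^0\ge2c_1n^{-k/2}$ on
$$
\mathcal Q=[n/4,n/2]\times\{|y|\le\sqrt n\}.
$$
By (9), the set where $|v|>c_1n^{-k/2}$ has measure $\lesssim\theta n^{1+k/2}$. Choose $\theta$ so small that this is at most $|\mathcal Q|/2$. Then $q\ge c_1n^{-k/2}$ on at least half of $\mathcal Q$.

At each such point, the same bound holds at one of the two neighboring integer times. Those times are at most $n/2+1\le3n/4$, because $n\ge\theta^{-2}\ge4$. So the pairs $(t,y)$ with $t\le3n/4$ and $q_t(y)\ge c_1n^{-k/2}$ have measure at least $|\mathcal Q|/4$. Finally, $q_t(y)\lesssim\delta^{-k}\Pr(|\hat S_t-y|\le\delta)$, which gives (3). ∎

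### A.5. Proof of Theorem 2

*Step 1: the time scales.* Fix a small constant $\beta>0$, to be chosen in Step 2. Put $n_0=1$ and $\mathcal E_0=\{0\}$. For $s=1,\dots,m$, let $n_s$ be the least integer $n'\ge n_{s-1}$ for which some $v_s\in\mathbb Z^m$ satisfies
$$
|v_s|\le\sqrt{n'}/\beta,\qquad|Bv_s|\le\sqrt{n'},\qquad\operatorname{dist}(v_s,\mathcal E_{s-1})\ge\beta\sqrt{n'}. \tag{11}
$$
Choose such a vector and put $\mathcal E_s=\operatorname{span}(v_1,\dots,v_s)$. If there is no such integer, set $n_s=\dots=n_m=\infty$. Define
$$
N(n)=\prod_{s=1}^m\min\{n,n_s\}^{1/2}.
$$
We prove the following statement by induction on $s=0,\dots,m$.

**Claim $s$.** *There are $\eta_s,c_s'>0$, depending only on $a$ and $m$, with the following property. Take any open-loop counter of length $n\le\max\{1,n_s-1\}$ with $\operatorname{err}([0,n])\le\eta_s$. If sets of states $\mathcal A_1,\dots,\mathcal A_n$ satisfy $\sum_t\Pr(Z_t\notin\mathcal A_t)\le\eta_sn$, then*
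$$
\sum_t|\mathcal A_t|\ge c_s'\,nN(n).
$$

Claim 0 concerns only $n=1$. It holds with $\eta_0=1/2$ and $c_0'=1$, because $\mathcal A_1$ is nonempty.

Assume Claim $s$ for some $s<m$. We may suppose that $n_s<\infty$, and we will take $\eta_{s+1}\le\eta_s$. Put $n'=\max\{1,n_s-1\}$ and $k=m-s$. Only lengths $n'<n<n_{s+1}$ remain to be treated. Since $n_s/2\le n'\le n_s\le n$,
$$
N(n)\lesssim N(n')(n/n')^{k/2}. \tag{12}
$$
We will choose a large constant $\Lambda\ge1/\theta$, and then a small $\eta_{s+1}$.

Suppose first that $n<\Lambda^2n'$. Require $192\Lambda^2\eta_{s+1}\le\eta_s$. By Lemma 2, the first $n'$ periods and their sets satisfy the hypotheses of Claim $s$. That claim and (12) give the conclusion. From now on, $n\ge\Lambda^2n'$.

*Step 2: the counter tracks $k$ directions.* Let $P$ project onto $\mathcal E_s^\perp$, and use the notation of Lemma 3. Let $v\in\mathbb Z^m$ be the difference of two copies of $X_n$ that are independent given $Z_n$. The inputs are independent and bounded, so $E|v|^2\le2n$ and $E|v|^4\lesssim n^2$. As in (7), $\Pr(|Bv|>\sqrt n)\le4\eta_{s+1}$.

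Thus $|v|\le\sqrt n/\beta$ and $|Bv|\le\sqrt n$, except with probability $2\beta^2+4\eta_{s+1}$. Since $n_s\le n<n_{s+1}$, these two bounds imply $|Pv|<\beta\sqrt n$. By the Cauchy–Schwarz inequality,
$$
E|S_n-\hat S_n|^2=\tfrac12E|Pv|^2\lesssim n\big(\beta^2+(\beta^2+\eta_{s+1})^{1/2}\big).
$$
Choose $\beta$, independently of $s$, so that this is at most $\theta n$ whenever $\eta_{s+1}\le\beta^2$. Lemma 3 then applies with $\delta=\Lambda\sqrt{n'}$.

*Step 3: most starting points are good.* Ignore states of probability zero. For $t\le n-n'$, call $(t,z)$ *good* if $\operatorname{err}([t,t+n']\mid z)\le\eta_s$ and
$$
\sum_{t'=t+1}^{t+n'}\Pr\big(Z_{t'}\notin\mathcal A_{t'}\ \text{ or }\ |\hat S_{t'}-\hat S_t|>\delta\ \big|\ Z_t=z\big)\le\eta_sn'.
$$
For these $t'$, the orthogonality of the $f_l$ in Appendix A.4 gives
$$
E|\hat S_{t'}-\hat S_t|^2\le2n'+2\sum_{l=t}^{t+n'-1}E|f_l|^2.
$$
By (10), the right side sums over $t$ to at most $4nn'$. Lemma 2 and Markov's inequality therefore give
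$$
\sum_{t\le n-n'}\Pr\big((t,Z_t)\text{ is not good}\big)\le\nu n,\qquad\nu=\frac{193\eta_{s+1}+4/\Lambda^2}{\eta_s}.
$$

Consider the function
$$
(t,y)\mapsto\Pr\big((t,Z_t)\text{ is not good and }|\hat S_t-y|\le\delta\big).
$$
Its integral is $\lesssim\nu n\delta^k$. Hence it reaches the threshold in (3) on a set of measure $\lesssim\nu n^{1+k/2}$, with a constant independent of $\Lambda$. Choose $\Lambda$ large and then $\eta_{s+1}$ small, so that this measure is at most $c_0n^{1+k/2}/2$.

Since $\Lambda\ge2$, we have $3n/4\le n-n'$. By Lemma 3, there remains a set of pairs $(t,y)$, of measure at least $c_0n^{1+k/2}/2$, for which some good $(t,z)$ has $|\hat S_t(z)-y|\le\delta$.

*Step 4: counting.* For such a pair, restart the counter from $z$ at time $t$ and run it for $n'$ periods. This is an open-loop counter. Apply Claim $s$ to the sets
$$
\{z'\in\mathcal A_{t'}:|\hat S_{t'}(z')-\hat S_t(z)|\le\delta\},
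$$
where $\hat S$ still refers to the original counter. Goodness supplies both hypotheses, and we obtain
$$
\sum_{t'=t+1}^{t+n'}\#\{z'\in\mathcal A_{t'}:|\hat S_{t'}(z')-y|\le2\delta\}\ge c_s'\,n'N(n').
$$
Integrate over $(t,y)$. Each $(t',z')$ is counted for at most $n'$ values of $t$, and only for $y$ in a ball of radius $2\delta$. Hence
$$
n'\delta^k\sum_t|\mathcal A_t|\gtrsim n^{1+k/2}\,n'N(n').
$$
Since $\delta=\Lambda\sqrt{n'}$, equation (12) proves Claim $s+1$.

*Step 5: the subspace.* Let $\eta=\eta_m$, and consider the counter in the theorem. Let $s$ be the largest index with $n_s\le n$, and put $\mathcal E=\mathcal E_s$.

By (11), the vectors $v_i/\sqrt{n_i}$, $i\le s$, have lengths at most $1/\beta$ and span a parallelepiped of volume at least $\beta^s$. So every unit vector of $\mathcal E$ is a combination of them with bounded coefficients. Their images under $B$ have length at most one. Thus $|Bv|\lesssim|v|$ on $\mathcal E$.

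If $s=m$, then $H(\mathcal E)=1$ and the bound on $M$ is trivial. Otherwise, apply Claim $s+1$ with each $\mathcal A_t$ equal to the whole state set. It gives
$$
M\gtrsim n^{(m-s)/2}\prod_{i\le s}\sqrt{n_i}.
$$
Finally, $H(\mathcal E)\le\prod_{i\le s}|v_i|\le\beta^{-s}\prod_{i\le s}\sqrt{n_i}$. ∎

### A.6. Proof of Theorem 1

*Upper bound.* Static pricing has gap $\lesssim\sqrt T$ by Lemma 1. Given a score matrix $A$, choose $\ell=c(M/H(A))^{1/k}$ with a sufficiently small constant $c$.

If $\ell\ge T^{1/4}$, IS pricing uses at most $M$ states. Proposition 1 and Lemma 1 bound its gap by a constant times the bracket in (2), plus $O(\log T)$. If $\ell<T^{1/4}$, that bracket is $\gtrsim\sqrt T$, and static pricing suffices.

*Lower bound.* Proposition 1 with $A=I$ and $\ell=\sqrt T$ gives $U-V^*\lesssim\log T$. Let $\pi$ be any $M$-state strategy, and put $R=\mathcal C(\pi)+1$. By Lemma 1,
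$$
R\lesssim V^*-J^\pi+\log T. \tag{13}
$$
It suffices to prove $\rho(M)\lesssim R$. We may assume that $R<\sqrt T$.

Fix a small constant $\omega>0$. Define $y_j>0$ by $g_j(y_j)=R/\omega$, and let $B$ have rows $\sqrt T\mu_j/y_j$ for $j\le d$. On $(0,\infty)$, the function $g_j$ increases and $g_j(y)/y^2$ does not increase. So $\min\{y^2/y_j^2,1\}\le g_j(y)/g_j(y_j)$ for all $y$. Using the constant estimate $B\sum_tp_t$, we get
$$
\operatorname{err}([0,T])\le\frac\omega R\sum_{j\le d}Eg_j(\mu_j\cdot Y_T)\le\omega. \tag{14}
$$

Let $n=\lfloor\omega T/R\rfloor$, so that $1\le n\le T/2$. There are at least $T/2$ intervals $[t,t+n]$. By Lemma 2, their errors sum to at most $192\omega T$. Their control costs $E\sum_{t'=t}^{t+n-1}|u_{t'}|^2$ sum to at most $nR\le\omega T$. Hence some time $t$ and some state $z$ of positive probability satisfy
$$
\operatorname{err}([t,t+n]\mid z)+E\Big[\sum_{t'=t}^{t+n-1}|u_{t'}|^2\,\Big|\,Z_t=z\Big]\le386\,\omega.
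$$

Start from $(t,z)$ and modify the next $n$ periods. Draw each $\xi_{t'}$ independently with mean $p_{t'}$. Keep the conditional law of $Z_{t'+1}$ given $(Z_{t'},\xi_{t'})$, choosing it arbitrarily where it is undefined. All input probabilities are at least $a/2$, and the means vary by at most $n/(aT)\le\omega/a$. For small $\omega$, this is an open-loop counter with at most $M$ states.

In one period, the relative entropy of the original input with respect to the new one is at most their chi-square divergence, which is $\lesssim|u_{t'}|^2$. By the chain rule and Pinsker's inequality, the two path laws are within $O(\sqrt\omega)$ in total variation. The loss defining $\operatorname{err}$ lies in $[0,1]$. So the new counter has error $O(\sqrt\omega)$, which is at most $\eta$ once $\omega$ is fixed small enough.

Let $\mathcal E$ be the subspace given by Theorem 2, and let $P_{\mathcal E}$ project onto it. The first conclusion of that theorem gives $\sqrt T|P_{\mathcal E}\mu_j|\lesssim y_j$. Since $g_j(Ky)\le K^2g_j(y)$ for $K\ge1$,
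$$
\sum_{j\le d}g_j\big(\sqrt T\,|P_{\mathcal E}\mu_j|\big)\lesssim R. \tag{15}
$$
If $\mathcal E=\mathbb R^m$, the left side is $\gtrsim\sqrt T$, because $|\mu_j|\ge a$ and $s_j\lesssim\sqrt T$. Then $\rho(M)\lesssim R$.

Otherwise, let the rows of $A$ be a basis of the lattice $\mathcal E^\perp\cap\mathbb Z^m$, and put $k=m-\dim\mathcal E$. A rational subspace and its orthogonal complement have the same height (Schmidt 1967), so $H(A)=H(\mathcal E)$. Also $\varepsilon_j(A)=|P_{\mathcal E}\mu_j|$. The second conclusion of Theorem 2 gives
$$
T\big(H(A)/M\big)^{2/k}\lesssim T/n\lesssim R.
$$
With (15), this proves $\rho(M)\lesssim R$. ∎

### A.7. Proof of Corollary 1

*Part 1.* If $A$ has rank $k<d$, some combination $\sum_jc_j\mu_j$ with $|c|=1$ is orthogonal to its rows. That combination has length at least $a$. Hence $\sum_j\varepsilon_j(A)^2\ge a^2$, and the bracket in (2) is $\gtrsim\sqrt T$. If $k\ge d$, the first term of the bracket is at least $TM^{-2/d}$. Therefore
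$$
\rho(M)\gtrsim\min\{\sqrt T,\ TM^{-2/d}\}, \tag{16}
$$
and Theorem 1 applies.

*Part 2.* Define $R$, $y_j$ and $B$ as in Appendix A.6. By (13), it suffices to bound the claimed sum by $O(R)$. That sum is $\lesssim\sqrt T$, so assume $R<\sqrt T$. Markov's inequality then gives $\sum_t\Pr(|u_t|\le a/4)\ge T/2$.

In a state $z$ with $|u_t|\le a/4$, each type is sold with probability at least $a/4$, and all sales lead to the same next state. Thus, for all $i$ and $i'$,
$$
\operatorname{err}([t,t+1]\mid z)\ge\tfrac a4\min\{|B(\mathbf e_i-\mathbf e_{i'})|^2/4,\ 1\}.
$$
Lemma 2 and (14) give $\sum_t\operatorname{err}([t,t+1])\le192\omega T$. For small $\omega$, this forces $|B(\mathbf e_i-\mathbf e_{i'})|\le2$. Hence $\sqrt T|\mu_{ji}-\mu_{ji'}|\le2y_j$, and $g_j(2y_j)\lesssim R$. ∎

### A.8. Proof of Corollary 2

Here $s_j\asymp\sqrt T$. Writing $\varepsilon(A)^2=\sum_{j\le d}\varepsilon_j(A)^2$, the bracket in (2) is
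$$
\asymp T\big(H(A)/M\big)^{2/k}+\sqrt T\,\varepsilon(A)^2. \tag{17}
$$
When $k=d$, this equals $\sqrt T\big(x^2H(A)^{2/d}+\varepsilon(A)^2\big)$.

*Parts 1 and 2.* The lower bound is (16). For the upper bound, round the entries of $q\mu$ to integers, where $q=Kx^{-1/2}$ and $K$ is a large constant. The resulting matrix has rank $d$, with $H(A)\lesssim q^d$ and $\varepsilon(A)\lesssim1/q$. So (17) is $\lesssim\sqrt T\,x$. For rational $\mu$, clearing denominators gives $\varepsilon(A)=0$ at a fixed height.

*Part 3.* Put $\epsilon=\sqrt x$. By Assumption 3, $\mu_0^{-1}$ has bounded norm. Suppose that (17) is at most $c\sqrt T\,x$ for a small constant $c$. Every $v=(v',v'')$ in $\mathcal E=\ker A$ then satisfies
$$
|v'+v''+\epsilon v''|\lesssim|\mu v|\le\sqrt c\,\epsilon|v|.
$$
For small $c$, the map $v\mapsto v'+v''$ is therefore injective on $\mathcal E$ and has norm at most $2\epsilon$ there. It sends integer vectors to integer vectors. Hence $s=\dim\mathcal E\le d$ and $H(A)\ge H(\mathcal E)\ge(2\epsilon)^{-s}$.

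Put $\ell=T^{1/4}/(\sqrt c\,\epsilon)$, which is at least $1/(2\epsilon)$. The bound on the first term of (17) gives
$$
M\ge H(A)\,\ell^{2d-s}\ge\Big(\frac\ell{2\epsilon}\Big)^d=\frac M{(2\sqrt c)^d}.
$$
This is impossible for $c<1/4$. So $\rho(M)\gtrsim\sqrt T\,x$.

*Part 4, lower bound.* The number of rational subspaces of $\mathbb R^m$ with height at most $H$ is $O(H^m)$ (Schmidt 1967). Fix a subspace of dimension $k$, where $d\le k<m$. In a bounded set of matrices $\mu$, those whose rows lie within $\epsilon$ of that subspace have measure $O(\epsilon^{d(m-k)})$. By the Borel–Cantelli lemma, almost every $\mu$ therefore satisfies
$$
\varepsilon(A)^{d(m-k)}\ge c(\mu,\delta)\,H(A)^{-m-\delta}
$$
for every $\delta>0$ and every score matrix of such a rank.

Put $R=\rho(M)+1$. We may assume that $R$ is below a small multiple of $\sqrt T$. Then some $A$ makes (17) $\lesssim R$, and its rank is at least $d$ by Appendix A.7. Using the last display, or $H(A)\ge1$ when $k=m$, we get
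$$
M\gtrsim H(A)(T/R)^{k/2}\ge T^{-o(1)}(\sqrt T/R)^{d(m-k)/(2m)}(T/R)^{k/2}.
$$
The right side is smallest at $k=d$. Rearranging gives $R\ge T^{-o(1)}\sqrt T\,x^{2m/(2m-d)}$.

*Part 4, upper bound.* Let $\mathcal V$ be the row space of $\mu$. For a Gaussian matrix $\mu$ and a fixed $v\ne0$,
$$
\Pr(\operatorname{dist}(v,\mathcal V)\le\epsilon)\lesssim(\epsilon/|v|)^{m-d}.
$$
By the Borel–Cantelli lemma, almost every $\mu$ satisfies $\operatorname{dist}(v,\mathcal V)\ge c(\mu,\delta)|v|^{-d/(m-d)-\delta}$ for all $\delta>0$ and all nonzero integer vectors $v$. The convex body
$$
\mathcal K_q=\{v:\ |P_{\mathcal V}v|\le q,\ \operatorname{dist}(v,\mathcal V)\le q^{-d/(m-d)}\}
$$
thus has volume $\asymp1$ and first successive minimum at least $q^{-o(1)}$.

By Minkowski's second theorem, the product of the successive minima is comparable to the reciprocal of the volume (Cassels 1959). The last minimum is therefore at most $q^{o(1)}$. So every point of $\mathbb R^m$ differs from an integer vector by an element of $q^{o(1)}\mathcal K_q$.

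Fix $\delta>0$ and approximate each $q^{1+\delta}\mu_j$ in this way. For large $q$, the resulting rows form a score matrix of rank $d$ with
$$
H(A)\lesssim q^{d(1+\delta)},\qquad\varepsilon(A)\lesssim q^{-m/(m-d)}.
$$
By Part 1, we may assume that $x\ge T^{-1/2}$. Take $q$ to be a large constant multiple of $x^{-(m-d)/(2m-d)}$. Then (17) is at most $K(\mu,\delta)\,T^{\delta}\sqrt T\,x^{2m/(2m-d)}$. Since $\delta$ is arbitrary, the proof is complete. ∎
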